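# On Learning Higher-Order Continuous Markov Random Fields, Two Variables at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a sparse Markov random field (MRF) with $p$ continuous variables and multilinear interactions of order $t$ from i.i.d. samples. For binary variables this problem contains learning parities with noise, and known worst-case algorithms, discrete or continuous, take time $p^{\Omega(t)}$. We show that the barrier is absent in the continuous model. For every order and all bounded parameters, $O(\log p)$ samples and $\tilde O(p^2)$ time suffice. The reason is that the joint law of two variables already determines whether they are conditionally independent given all the others. Our edge test therefore also works with hidden nodes and arbitrary bounded confounding. For confounded pairwise models, its sample complexity is optimal up to a constant in the exponent. For fully observed models, a second stage learns edges of strength $\alpha$ from $O(\alpha^{-4}\log p)$ samples, and we show that the parity barrier returns below the exponent $4$. The edge test extends to unbounded light-tailed variables and to unknown node potentials.

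## 1 Introduction

### 1.1 Background

A Markov random field encodes the conditional independences of a distribution in a graph, and a basic task is to recover this graph from samples. Bresler (2015) [2] showed that binary pairwise models of bounded degree can be learned from $O(\log p)$ samples in time $\tilde O(p^2)$. Shah, Shah and Wornell (2021) [14] obtained such a guarantee for pairwise models with bounded continuous variables. They left open the extensions to interactions of order $t>2$ and to unbounded variables.

For discrete variables, higher order is costly. The algorithms of Klivans and Meka (2017) [12], Hamilton et al. (2017) [9] and Vuffray et al. (2020) [20] run in time $\tilde O(p^t)$. An exponent linear in $t$ is believed to be necessary [3, 12]. Indeed, the binary model $\exp(\theta x_1\cdots x_t)$ is a noisy parity: any $t-1$ coordinates are independent, and the best known algorithms for locating it take time $p^{\Omega(t)}$ [19]. Methods for higher-order continuous models [13, 15, 16] also search over all $p^{\Theta(t)}$ candidate interactions.

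The question is whether continuous variables inherit this barrier. We show that they do not, for the order-$t$ version of the continuous Ising model, the principal example of [14]. Table 1 gives a comparison.

**Table 1.** Worst-case structure learning when the degree and the parameter bounds are constants.

| Work | Variables | Order | Data | Time |
|---|---|---|---|---|
| Bresler [2] | binary | 2 | i.i.d. | $\tilde O(p^2)$ |
| [9, 12, 20] | discrete | $t$ | i.i.d. | $\tilde O(p^t)$ |
| Gaitonde et al. [8] | binary | $t$ | Glauber trajectory | $\tilde O(p^2)$ |
| Shah et al. [14] | continuous | 2 | i.i.d. | $\tilde O(p^2)$ |
| Shah et al. [15] | continuous | $t$ | i.i.d. | $p^{\Theta(t)}$ |
| **This work** | continuous, multilinear interactions | $t$ | i.i.d., hidden variables allowed | $\tilde O(p^2)$ |

### 1.2 Contributions

**Understanding bivariate marginals.** We give explicit polynomials in $(x_i,x_j)$ whose expectations decide whether $\{i,j\}$ is an edge (Theorem 4.1). No other variable is conditioned on or even observed. We assume no correlation decay, faithfulness or genericity. The analogous statement is false for binary and for Gaussian models.

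**Finite sample guarantees.** Thresholding these statistics recovers the graph in time $\tilde O(p^2)$ at every order, even with hidden variables (Theorem 4.2). For fully observed models, we recover all parameters and reduce the dependence on the edge strength $\alpha$ to $\alpha^{-4}$ (Theorem 4.3). Structure recovery extends to other sufficient statistics, unbounded variables and unknown node potentials (Theorem 4.6).

**Lower bounds.** In confounded pairwise models of width $\lambda$, testing an edge takes $\exp(\Theta(\frac{\lambda^2}{\alpha}\log\frac{\lambda}{\alpha}))$ samples (Theorems 4.2 and 4.4). In fully observed models, learning from $o(\alpha^{-4})$ samples is as hard as noisy parity (Theorem 4.5).

### 1.3 Other related work

**Avoiding the parity barrier.** Gaitonde, Moitra and Mossel (2025) [8] learn higher-order binary MRFs in time $\tilde O(p^2)$ from a trajectory of the Glauber dynamics. With i.i.d. samples, Bresler et al. (2013) [5] reach this time by assuming correlation decay and a lower bound on the correlation of neighbors. Andoni et al. (2014) [1] showed that sparse polynomial regression under continuous product distributions avoids the barrier, by correlating the squared response with orthogonal polynomials. Our second stage combines their idea with the interaction screening objective of Vuffray et al. (2016) [21].

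**Hidden variables.** Efficient methods are known under incoherence for Gaussian models [6] and under ferromagnetism for binary models [4]. Non-Gaussianity aids identifiability in linear causal models with hidden variables [10]. Jayakumar et al. (2026) [11] learn fully observed Ising models from statistics whose order grows with the width.

**Continuous MRFs.** Multilinear models arise when each node-conditional law lies in a one-parameter exponential family [24]. Yang et al. (2018) [25] allow unknown node potentials. Smedira et al. (2026) [16] treat unbounded polynomial families with a number of samples polynomial in $p$.

**Techniques.** Polynomial extrapolation of a density beyond the observed region appears in Daskalakis et al. (2021) [7]. Our first lower bound approximates a Gaussian by Gauss quadrature, as in Wu and Verdú (2010) [23].

### 1.4 Useful notations

Let $U$ be the uniform probability measure on $[-1,1]$, and let $x_S=\prod_{l\in S}x_l$. For a multilinear polynomial $g$, let $\|g\|$ be the maximum of $|g|$ on the cube. Every coefficient of $g$ is at most $\|g\|$ in absolute value, since it is the average of $g(v)v_S$ over the vertices $v$. We write $L_r$ for the Legendre polynomial of degree $r$, with $L_r(1)=1$, and $\hat{\mathbb E}$ for the sample average. The notation $\tilde O$ hides factors polylogarithmic in $p$ and constants depending on the model bounds.

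## 2 Problem Formulation

**Higher-order MRF.** The vector $x\in[-1,1]^p$ has density proportional to $\exp(H(x))$, where
$$H(x)=\sum_{\emptyset\ne S\subseteq[p],\ |S|\le t}\theta_S\,x_S .$$
Let $c_{ij}=\partial_i\partial_jH$. The graph $G$ has an edge $\{i,j\}$ when $c_{ij}\not\equiv0$, that is, when $x_i$ and $x_j$ are dependent given all other variables. The *strength* of the edge is $\|c_{ij}\|$. It is at least $|\theta_S|$ for every $S\supseteq\{i,j\}$.

Let $d$ bound the degree of $G$, and let $m$ bound the number of variables in any $c_{ij}$. One can always take $m=d$, and $m=0$ for pairwise models.

**Hidden variables.** In the *confounded model*, an unobserved vector $w\in\mathbb R^p$ shifts the node parameters. The joint law is proportional to
$$\exp\big(H(x)+\langle w,x\rangle\big)\,\pi(dw)\,U^{\otimes p}(dx),$$
where $\pi$ is an arbitrary unknown probability measure. Only the coordinates in a set $O\subseteq[p]$ are observed. The model is *fully observed* if $w=0$ and $O=[p]$.

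**Width.** We are given $\lambda\ge1$ such that $|w_i|+\sum_{S\ni i}|\theta_S|\le\lambda$ for all $i$, $\pi$-almost surely.

**Problem 2.1 (Structure Recovery).** Given $n$ independent samples of $(x_i)_{i\in O}$ and $\alpha\in(0,1]$, output a subgraph of $G$ that contains every edge within $O$ of strength at least $\alpha$.

If every edge has strength at least $\alpha$, this is exact recovery of the graph induced on $O$.

**Problem 2.2 (Parameter Recovery).** Given $n$ independent samples from a fully observed model and $\varepsilon\in(0,1)$, output $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le\varepsilon$.

**Additional notations.** Let $\ell=m(2\lambda+\log 4m)$, with $\ell=0$ if $m=0$, and let
$$\Gamma=\Big(\frac{\lambda^2}{\alpha}+\ell\Big)\log\frac{2\lambda(m+1)}{\alpha}.$$

## 3 Algorithm

**Learning the graph.** The marginal density of $(x_i,x_j)$ at $(y,s)$ is proportional to
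$$f(y,s)=\mathbb E\exp(ya+sb+ysc),$$
where $a$, $b$ and $c=c_{ij}$ are bounded functions of the remaining variables (Appendix A). This formula defines an entire function, which is positive on all of $\mathbb R^2$.

If $\{i,j\}$ is not an edge, then $c=0$ and $f(R,\pm R)\le e^{2\lambda R}$. If it is an edge, then $f(R,R)$ or $f(R,-R)$ grows like $e^{\Omega(R^2)}$. The rest of the graph cannot cancel this growth, because the integrand is positive. We therefore estimate $f$ at points far outside the support of the data.

**Definition 3.1 (Extrapolation statistic).** For a scale $\gamma\in[\alpha,\lambda]$, let
$$R=\frac{20\lambda}{\gamma}+\sqrt{\frac{2\ell}{\gamma}},\qquad D=\lceil750\gamma R^2\rceil,\qquad K(u)=\sum_{r=0}^D(2r+1)L_r(R)L_r(u).$$
For a sign $\sigma\in\{\pm1\}$, define $T_{ij}(\gamma,\sigma)=\hat{\mathbb E}[K(x_i)K(\sigma x_j)]$.

> **Algorithm 1.** Declare $\{i,j\}\subseteq O$ an edge if $T_{ij}(\gamma,\sigma)>3e^{2\lambda R}$ for some sign $\sigma$ and some $\gamma\in\{\alpha,2\alpha,4\alpha,\dots\}\cap[\alpha,\lambda]$.

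**Learning weak edges and parameters.** Suppose now that the model is fully observed. Let $h_i=\partial_iH$ be the local field at $i$. For a graph $\hat G$, let $\mathcal H_i(\hat G)$ be the set of multilinear polynomials in the $\hat G$-neighbors of $i$ whose coefficients have $\ell_1$ norm at most $\lambda$. To *fit* $\hat G$ is to compute, for each $i$, the interaction screening estimate [14, 21]
$$\hat h_i\in\arg\min_{g\in\mathcal H_i(\hat G)}\hat{\mathbb E}\,e^{-x_ig(x)}.$$
For a pair not joined in $\hat G$, define
$$Q_{ij}=\hat{\mathbb E}\Big[L_2(x_i)e^{-x_i\hat h_i}\cdot L_2(x_j)e^{-x_j\hat h_j}\Big].$$
The exponential factors remove the interactions already learned. When the remainder is small, $Q_{ij}$ measures the second moment of $c_{ij}$.

Take $m=d$, and set
$$C_1=12^{d+1}e^{2\lambda(d+2)},\qquad \kappa=\frac{e^{-2\lambda-\ell}}{450},\qquad \rho_0=\frac{\kappa}{256C_1^2}.$$

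> **Algorithm 2** (target accuracy $\varepsilon$).
> 1. Let $\hat G$ be the output of Algorithm 1 with $\alpha=\rho_0/(2C_1)$. Fit $\hat G$ and set $\rho=\rho_0$.
> 2. While $\rho>\varepsilon$: set $\tau=\rho/(4C_1)$, add to $\hat G$ every pair with $Q_{ij}>\kappa\tau^2/2$, fit $\hat G$, and halve $\rho$.
> 3. Output $\hat G$. Let $\hat\theta_S$ be the coefficient of $x_{S\setminus\{i\}}$ in $\hat h_i$, where $i=\min S$.

## 4 Analysis and Main results

### 4.1 Understanding the statistic: two variables determine an edge

The following result holds in the confounded model. It is proved in Appendix B.

**Theorem 4.1.** *Let $i\ne j$ and $\gamma\in[\alpha,\lambda]$.*

*(a) If $\{i,j\}$ is not an edge, then $\mathbb E\,T_{ij}(\gamma,\sigma)\le2e^{2\lambda R}$ for both signs $\sigma$.*

*(b) If $\gamma\le\|c_{ij}\|\le2\gamma$, then $\mathbb E\,T_{ij}(\gamma,\sigma)\ge4e^{2\lambda R}$ for at least one sign $\sigma$.*

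### 4.2 Finite Sample Guarantees

The next two theorems are proved in Appendices C and D. Throughout, $\delta\in(0,1)$.

**Theorem 4.2.** *In the confounded model, Algorithm 1 solves Problem 2.1 with probability at least $1-\delta$ provided that*
$$n\ge e^{C\Gamma}\log(p/\delta),$$
*where $C$ is an absolute constant. It uses $O(\Gamma^2p^2n)$ arithmetic operations.*

The order $t$ does not appear in the exponent of $p$, and the algorithm does not need to know it.

**Theorem 4.3.** *There is a constant $C=C(\lambda,d)$ with the following property. Suppose that the model is fully observed and*
$$n\ge C\varepsilon^{-4}\log(p/\delta).$$
*Then, with probability at least $1-\delta$, Algorithm 2 returns a subgraph of $G$ containing every edge of strength greater than $\varepsilon$, and $\|\hat\theta-\theta\|_\infty\le\varepsilon$. If every edge has strength greater than $\varepsilon$, then on the same event*
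$$\hat G=G\qquad\text{and}\qquad\|\hat\theta-\theta\|_\infty\le\sqrt{C\log(p/\delta)/n}.$$
*The algorithm uses at most $Cp^2n\log(2/\varepsilon)$ arithmetic operations and solves $O(p\log(2/\varepsilon))$ convex programs of dimension at most $2^d$.*

### 4.3 Lower bounds

Both lower bounds are proved in Appendix E. The first shows that, for $m=0$, the exponent $\Gamma$ is optimal up to a constant factor.

**Theorem 4.4.** *Let $\lambda\ge200\alpha$. There are two confounded pairwise models of width $\lambda$ on two nodes, one with no edge and one with an edge of strength $\alpha$, such that any test that is correct with probability $2/3$ under both needs*
$$n\ge\tfrac16\,(\lambda/\alpha)^{\lambda^2/(32\alpha)}.$$

In the *sparse noisy parity problem*, we observe vectors $v\in\{\pm1\}^p$ with probabilities proportional to $1+v_S/2$. The task is to find the unknown set $S$ of size $t\ge2$. The usual labelled version reduces to this one by appending the label to the example.

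**Theorem 4.5.** *Let $\alpha\le1/2$. Suppose that an algorithm recovers $G$ with probability $0.9$ from $n\le\alpha^{-4}/900$ samples, for every fully observed model $H=\alpha x_S$ with $|S|=t$. Then sparse noisy parity can be solved with probability $0.8$ in the same time, plus $O(np)$.*

Take $\alpha$ to be an inverse power of $\log p$. Then any bound $\alpha^{-4+c}\,\mathrm{polylog}(p)$ with $c>0$ in Theorem 4.3 would solve noisy parity in time $\tilde O(p^2)$ for every $t$.

### 4.4 Extensions

The following result is proved in Appendix F. Condition (a) is identifiability of mixtures, in the sense of Teicher [18], for the node-conditional family.

**Theorem 4.6.** *Consider models of degree at most $d$ and width at most $\lambda$, possibly with unobserved nodes. In each setting below, Problem 2.1 can be solved with probability $1-\delta$ from $n=O(\log(p/\delta))$ samples in time $O(p^2n)$, by testing each pair on its own two coordinates. The constants do not depend on $p$ or $\delta$.*

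*(a) General statistics. The base measure is a known probability measure $\nu$, and $H$ is a linear combination of products $\prod_{l\in S}\phi_{r_l}(x_l)$, where $\phi=(\phi_1,\dots,\phi_k)$ is known and takes values in $[-1,1]^k$. The strength of an edge is the largest absolute coefficient of a term containing it. No nonzero compactly supported finite signed measure $\xi$ on $\mathbb R^k$ satisfies $\int e^{\langle h,\phi(x)\rangle}\xi(dh)=0$ for $\nu$-almost every $x$.*

*(b) Unbounded variables. The density on $\mathbb R^p$ is proportional to $\exp(H(x)-\sum_i|x_i|^q)$, where $H$ is multilinear of order $t\ge2$ and $q>2(t-1)$.*

*(c) Unknown node potentials. The density on $[-1,1]^p$ is proportional to $\exp(H(x)+\sum_iu_i(x_i))$, where $H$ is multilinear and the $u_i$ are unknown measurable functions with $|u_i|\le\lambda$.*

### 4.5 Examples

The results cover the following models.

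A. Every model of [14] with a single non-constant basis function, at any order. The integral in condition (a) is an entire function of $\phi(x)$. If it vanishes on an infinite bounded subset of $\mathbb R$, it vanishes identically, and then $\xi=0$.

B. Vector-valued nodes for which $\phi(x)$ has a density on $\mathbb R^k$, since a nonzero entire function cannot vanish on a set of positive measure.

C. The model $\exp(\sum\theta_{ij}x_ix_j-\sum x_i^4)$ on $\mathbb R^p$ at any temperature, by (b), and Gaussians truncated to the cube, by (c).

Some condition on the family is necessary. For the harmonic model $H=\theta\cos(\pi(x_1+\dots+x_t))$, as for a binary parity, any $t-1$ coordinates are independent and uniform.

Part (b) fails at the Gaussian endpoint $q=t=2$. A hidden common neighbor with coupling $\theta$ contributes the factor $e^{\theta^2(y+s)^2/4}$. So does an edge of weight $\theta^2/2$ together with one private hidden neighbor for each endpoint.

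## 5 Conclusion

In continuous MRFs with multilinear interactions, conditional independence given all other variables can be read from a bivariate marginal. As a result, these models can be learned in nearly quadratic time at every order, and their graphs can be recovered under confounding.

Two limitations remain. First, the constants are large. The constant in Theorem 4.3 is doubly exponential in $d$, and Theorem 4.4 does not rule out a much better one for fully observed models. Second, condition (a) fails for the basis $(x,\dots,x^k)$ with $k\ge2$. We do not know whether general polynomial interactions can be learned in time $p^{o(t)}$.

## A Bivariate marginal density

This section derives the form of the marginal used in Section 3. Fix $i\ne j$, and let $z$ consist of $w$ and the coordinates other than $i,j$. By multilinearity,
$$H(x)+\langle w,x\rangle=x_i\,a(z)+x_j\,b(z)+x_ix_j\,c(z)+H_0(z),$$
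where $c=c_{ij}$, $|a|+|c|\le\lambda$ and $|b|+|c|\le\lambda$.

Let $\mu$ be the probability measure for $z$ proportional to $e^{H_0}\,d(\pi\otimes U^{\otimes(p-2)})$. Integrating out $z$ shows that $(x_i,x_j)$ has density $f/Z$ with respect to $U\otimes U$, where
$$f(y,s)=\mathbb E_\mu\,e^{ya+sb+ysc},\qquad 1\le Z\le e^{2\lambda}.\tag{1}$$
The lower bound on $Z$ follows from Jensen's inequality, since $U$ has mean zero.

We also use a standard density bound. The terms involving a set $B$ of nodes sum to at most $\lambda|B|$ in absolute value. Hence, under the model and under $\mu$,
$$\text{the density of }(x_l)_{l\in B}\text{ with respect to }U^{\otimes B}\text{ is at least }e^{-2\lambda|B|}.\tag{2}$$
This holds conditionally on all other variables, and therefore also marginally.

**Lemma A.1.** *There is a sign $\sigma$ with $\mu(\sigma c\ge\|c\|/2)\ge e^{-\ell}$.*

*Proof.* The claim is clear if $c$ is constant. Otherwise, let $B$ be the set of variables of $c$, so $1\le|B|\le m$. Choose a vertex $v\in\{\pm1\}^B$ and a sign $\sigma$ with $\sigma c(v)=\|c\|$.

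Suppose that $|x_l-v_l|\le1/(2m)$ for all $l\in B$. By multilinearity, $c(x)$ is a convex combination of the vertex values of $c$, in which $v$ has weight
$$\prod_{l\in B}\frac{1+v_lx_l}{2}\ge\Big(1-\frac1{4m}\Big)^m\ge\frac34.$$
Thus $\sigma c(x)\ge(\frac34-\frac14)\|c\|$. By (2), this box has probability at least $(4m)^{-m}e^{-2\lambda m}=e^{-\ell}$. ∎

## B Proof of Theorem 4.1

We first show that integration against $K$ approximately evaluates a power series at $R$.

**Lemma B.1.** *Define $K$ as in Definition 3.1, for any $R\ge1$ and any integer $D\ge0$. Then $|K|\le(8R)^D$ on $[-1,1]$. Moreover, if $F(y,s)=\sum_{r,l}F_{rl}y^rs^l$ and $M=\sum_{r,l}|F_{rl}|(16R)^{r+l}$ is finite, then*
$$\Big|\iint K(y)K(\sigma s)F(y,s)\,dU\,dU-F(R,\sigma R)\Big|\le2^{-D}M.$$

*Proof.* Laplace's integral $L_r(u)=\frac1\pi\int_0^\pi(u+\sqrt{u^2-1}\cos\varphi)^r\,d\varphi$ [17] gives $|L_r|\le1$ on $[-1,1]$ and $|L_r(R)|\le(2R)^r$. Therefore $|K|\le(D+1)^2(2R)^D\le(8R)^D$.

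Let $k_r=\int K(u)u^r\,dU$. The polynomials $\sqrt{2r+1}\,L_r$ are orthonormal for $U$, so $k_r=R^r$ for $r\le D$. For $r>D$ we have $|k_r|\le(8R)^D$. In both cases $|k_r|\le(8R)^r$.

The difference in the lemma equals $\sum_{r,l}F_{rl}\sigma^l(k_rk_l-R^{r+l})$. The terms with $r,l\le D$ vanish. Every other term has $r+l\ge D+1$, so its absolute value is at most
$$2|F_{rl}|(8R)^{r+l}\le2^{-D}|F_{rl}|(16R)^{r+l}.$$
Summing proves the lemma. ∎

*Proof of Theorem 4.1.* In both parts $\|c\|\le2\gamma$. Apply Lemma B.1 to $F=f$. Expanding the exponential in (1) gives
$$M\le\mathbb E_\mu\,e^{16R|a|+16R|b|+256R^2|c|}\le e^{32\lambda R+512\gamma R^2}\le e^{514\gamma R^2}\le2^D,$$
where the third inequality uses $\lambda\le\gamma R/20$. Hence
$$\big|Z\,\mathbb E\,T_{ij}(\gamma,\sigma)-f(R,\sigma R)\big|\le1.\tag{3}$$

(a) Here $c=0$, so $f(R,\sigma R)\le e^{2\lambda R}$. Since $Z\ge1$, (3) gives $\mathbb E\,T_{ij}\le e^{2\lambda R}+1\le2e^{2\lambda R}$.

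(b) Take $\sigma$ from Lemma A.1. The integrand in (1) is positive, so restricting it to the event of that lemma gives
$$f(R,\sigma R)\ge\exp\big(-\ell+\gamma R^2/2-2\lambda R\big).$$
The choice of $R$ implies $\gamma R^2/2=10\lambda R+R\sqrt{\gamma\ell/2}\ge10\lambda R+\ell$. Thus $f(R,\sigma R)\ge e^{8\lambda R}$. By (1), (3) and $R\ge20$,
$$\mathbb E\,T_{ij}\ge e^{-2\lambda}\big(e^{8\lambda R}-1\big)\ge4e^{2\lambda R}.\qquad∎$$

## C Proof of Theorem 4.2

The algorithm uses $J\le1+\log_2(\lambda/\alpha)$ scales. Every strength in $[\alpha,\lambda]$ lies in $[\gamma,2\gamma]$ for one of them. By Theorem 4.1, the output is correct whenever every statistic is within $1$ of its mean.

At every scale,
$$\gamma R^2\le800\lambda^2/\alpha+4\ell\qquad\text{and}\qquad R\le24\lambda(m+1)/\alpha.$$
Hence $D\log(8R)=O(\Gamma)$. By Lemma B.1, all summands are bounded in absolute value by some $A=e^{O(\Gamma)}$. Hoeffding's inequality and a union bound give failure probability at most $2p^2J\exp(-n/(2A^2))$. This is at most $\delta$ for the stated $n$.

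At each scale, the three-term recurrence evaluates $K(\pm x_i)$ on all samples in $O(pnD)$ operations. The inner products take $O(p^2n)$ operations. Since $J,D=O(\Gamma)$, the bound on the running time follows. ∎

## D Proof of Theorem 4.3

In this section $m=d$, and $C$ denotes constants depending only on $\lambda$ and $d$.

### D.1 Uniform concentration

Consider the functions
$$x_i\,x_A\,e^{-x_ig}\qquad\text{and}\qquad L_2(x_i)L_2(x_j)\,e^{-x_ig-x_jg'},$$
where $A$ is a set of neighbors of $i$ in $G$, $g\in\mathcal H_i(G)$ and $g'\in\mathcal H_j(G)$.

For fixed $i,j,A$, these functions are bounded by $C$. They are also $C$-Lipschitz in at most $2^{d+1}$ bounded parameters. Dudley's entropy bound, the bounded differences inequality [22, Chapters 2 and 5] and a union bound now apply. With probability at least $1-\delta/2$, all their sample averages are within
$$\zeta=C\sqrt{\log(p/\delta)/n}$$
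of their means. We work on this event. It covers every fit the algorithm computes while $\hat G\subseteq G$, so the samples can be reused.

### D.2 Supporting lemmas

**Lemma D.1.** *If $\hat G\subseteq G$ contains every edge of strength at least $\tau\ge0$, then $\|\hat h_i-h_i\|\le C_1(\tau+\zeta)$ for all $i$.*

*Proof.* Identify each $g\in\mathcal H_i(G)$ with its coefficient vector, which has at most $2^d$ entries. Let $\mathcal S(g)=\mathbb E\,e^{-x_ig}$. The conditional density of $x_i$ is proportional to $e^{x_ih_i}$, and $U$ has mean zero. Hence $\nabla\mathcal S(h_i)=0$.

The monomials $x_ix_A$ are orthogonal under the uniform measure, with squared norms at least $3^{-(d+1)}$. By (2), the eigenvalues of $\nabla^2\mathcal S$ on $\mathcal H_i(G)$ lie between
$$\omega_-=3^{-(d+1)}e^{-\lambda-2\lambda(d+1)}\qquad\text{and}\qquad\omega_+=2^de^{\lambda}.$$

Obtain $h^\circ\in\mathcal H_i(\hat G)$ from $h_i$ by deleting every monomial that contains a neighbor missing from $\hat G$. Each deleted coefficient is at most $\tau$ in absolute value, so $\|h^\circ-h_i\|_2\le2^{d/2}\tau$.

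Put $\Delta=\hat h_i-h^\circ$. By optimality, the empirical gradient at $\hat h_i$ has nonpositive inner product with $\Delta$. Therefore
$$\omega_-\|\Delta\|_2^2\le\langle\nabla\mathcal S(\hat h_i)-\nabla\mathcal S(h^\circ),\Delta\rangle\le2^{d/2}(\zeta+\omega_+\tau)\|\Delta\|_2.$$
Since $\|g\|\le2^{d/2}\|g\|_2$, we conclude that
$$\|\hat h_i-h_i\|\le2^{d+1}\frac{\omega_+}{\omega_-}(\tau+\zeta)\le C_1(\tau+\zeta).\qquad∎$$

**Lemma D.2.** *Suppose that $\hat G\subseteq G$ and $\|\hat h_l-h_l\|\le\rho\le1/2$ for all $l$. Let $\{i,j\}\notin\hat G$. Then $\|c_{ij}\|\le\rho$ and*
$$Q_{ij}\ge\kappa\|c_{ij}\|^2-4\rho^3-\zeta.$$
*If $\{i,j\}\notin G$, then $Q_{ij}\le4\rho^3+\zeta$.*

*Proof.* Use the notation of Appendix A. Since $\{i,j\}\notin\hat G$, both $\hat h_i$ and $\hat h_j$ are functions of $z$ alone. Put $a'=a-\hat h_i$ and $b'=b-\hat h_j$. Then $h_i-\hat h_i=a'+x_jc$, and taking $x_j=\pm1$ gives $|a'|+|c|\le\rho$. Likewise $|b'|+|c|\le\rho$.

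With the fits held fixed, the population value of $Q_{ij}$ is
$$\frac1Z\,\mathbb E_\mu\iint L_2(y)L_2(s)\,e^{W}\,dU\,dU,\qquad W=ya'+sb'+ysc.$$
Since $|W|\le2\rho\le1$, we have $|e^W-1-W-W^2/2|\le4\rho^3$.

The polynomial $L_2$ is orthogonal to $1$ and $y$, and $\int L_2(y)y^2\,dU=2/15$. So the only term of $1+W+W^2/2$ that survives integration is $y^2s^2c^2/2$. It follows that
$$\Big|Q_{ij}-\frac{2}{225Z}\,\mathbb E_\mu c^2\Big|\le4\rho^3+\zeta.$$
For a non-edge, $c=0$. In general, Lemma A.1 gives $\mathbb E_\mu c^2\ge e^{-\ell}\|c\|^2/4$, and $Z\le e^{2\lambda}$. ∎

### D.3 Completing the proof

Choose the constant in the sample size so that two conditions hold. First, Algorithm 1 succeeds in Step 1 with probability at least $1-\delta/2$. Second,
$$\zeta<\frac\kappa4\Big(\frac{\min(\varepsilon,\rho_0)}{4C_1}\Big)^2.$$

We claim that, whenever the loop condition is tested, $\hat G\subseteq G$ and $\|\hat h_i-h_i\|\le\rho$ for all $i$. After Step 1, this follows from Theorem 4.2 and Lemma D.1 with $\tau=\rho_0/(2C_1)$.

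Now consider one pass of the loop. Since $\rho\le\rho_0$, we have $4\rho^3\le\kappa\tau^2/4$. Since $\rho>\varepsilon$, we have $\zeta<\kappa\tau^2/4\le\tau$. By Lemma D.2, no non-edge is added, and every missing edge of strength at least $\tau$ is added. By Lemma D.1, the new fits have error at most $2C_1\tau=\rho/2$. This proves the claim.

At termination $\rho\le\varepsilon$, so $\|\hat\theta-\theta\|_\infty\le\varepsilon$. By Lemma D.2, every missing edge has strength at most $\varepsilon$. If no edge is that weak, then $\hat G=G$, and Lemma D.1 with $\tau=0$ bounds the error by $C_1\zeta$.

There are $O(\log(2/\varepsilon))$ passes. Each computes $p$ fits and $O(p^2)$ inner products of length $n$. ∎

## E Proofs of the lower bounds

### E.1 Proof of Theorem 4.4

Let $N=\lfloor\lambda^2/(16\alpha)\rfloor$, so that $N\ge\lambda^2/(32\alpha)$. Let $\xi$ be distributed according to the $N$-point Gauss quadrature of the standard normal law. We use three standard facts [17].

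- The variable $\xi$ is symmetric, and its first $2N-1$ moments equal the normal ones.
- Its higher even moments are at most the normal ones, by the quadrature error formula.
- Its values are the zeros of the $N$-th Hermite polynomial, so $|\xi|\le2\sqrt N$.

Put $M(u)=\mathbb E\,e^{\sqrt\alpha\,\xi u}$. For $|u|\le2$, comparing Taylor series gives
$$1-\eta\le M(u)\,e^{-\alpha u^2/2}\le1,\qquad\eta=\frac{(2\alpha)^N}{N!}\le\Big(\frac{2e\alpha}{N}\Big)^N\le\Big(\frac\alpha\lambda\Big)^N.$$
The last step uses $2e\alpha/N\le64e(\alpha/\lambda)^2$ and $\lambda\ge200\alpha$.

In the first model, $H=0$ and $\pi$ is the law of $(\sqrt\alpha\,\xi,\sqrt\alpha\,\xi)$. In the second, $H=\alpha x_1x_2$ and $\pi$ is the law of two independent copies of $\sqrt\alpha\,\xi$. Both have width at most $\alpha+2\sqrt{\alpha N}\le\lambda$.

The two marginal densities of $x$ are proportional to $M(y+s)$ and $e^{\alpha ys}M(y)M(s)$. Both functions lie between $(1-2\eta)g$ and $g$, where $g=e^{\alpha(y+s)^2/2}$. After normalization, both dominate $1-2\eta$ times the same probability density. Their total variation distance is therefore at most $2\eta$. A test that is correct with probability $2/3$ needs $2\eta n\ge1/3$. ∎

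### E.2 Proof of Theorem 4.5

Given a parity sample $v$, generate $x$ as follows. With probability $2\alpha$, draw its coordinates independently, with densities $1+v_lx_l$ relative to $U$. Otherwise, draw $x$ uniformly. Since
$$\mathbb E_v\prod_l(1+v_lx_l)=1+x_S/2,$$
the result has density $g_0=1+\alpha x_S$ relative to $U^{\otimes p}$.

The MRF has density $g_1=e^{\alpha x_S}/Z$ with $1\le Z\le1+\alpha^2$. Hence $|g_1-g_0|\le3\alpha^2$. As $g_0\ge1/2$,
$$\mathrm{KL}(g_1\|g_0)\le\chi^2(g_1\|g_0)\le18\alpha^4.$$
By Pinsker's inequality, the laws of $n$ samples differ by at most $3\alpha^2\sqrt n\le0.1$ in total variation. On the generated samples, the algorithm therefore returns the clique on $S$ with probability at least $0.8$. ∎

## F Proof of Theorem 4.6

Constants in this section depend on the model bounds and the family, but not on $p$. We define $\mu$, $f$ and $Z$ as in Appendix A, using the appropriate base measure. In parts (a) and (b), it suffices to find finitely many bounded statistics of $(x_i,x_j)$ whose means separate edges from non-edges. Hoeffding's inequality then applies as in Appendix C.

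### F.1 General statistics

**Approximation.** On any compact box in $\mathbb R^k$, the functions $h\mapsto\int K\,e^{\langle h,\phi\rangle}d\nu$ with $K$ bounded are dense among the continuous functions. Otherwise, the Hahn–Banach theorem gives a nonzero signed measure annihilating all of them. By Fubini's theorem, this measure violates the hypothesis.

**Growth.** Write $u=\phi(x_i)$ and $v=\phi(x_j)$. The terms involving $i$ or $j$ equal $\langle a,u\rangle+\langle b,v\rangle+u^\top cv$, where $c$ is now a $k\times k$ matrix. Also $e^{-2\lambda}\le Z\le e^{2\lambda}$.

The functions $1,\phi_1,\dots,\phi_k$ are linearly independent in $L^2(\nu)$. Indeed, if $\langle h,\phi\rangle$ equals a constant $\beta$ for some $h\ne0$, then $\delta_h-e^\beta\delta_0$ violates the hypothesis. Let $g\in(0,1]$ be the least eigenvalue of their Gram matrix.

For an edge of strength at least $\alpha$, some entry $c_{rl}$ has a coefficient of size at least $\alpha$. Tensorizing the Gram matrix and using (2), with $\nu$ in place of $U$, gives
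$$\mathbb E_\mu c_{rl}^2\ge e^{-2\lambda d}g^d\alpha^2=:2\gamma^2.$$
Since $|c_{rl}|\le\lambda$, some sign $\sigma$ has $\mu(\sigma c_{rl}\ge\gamma)\ge\gamma^2/(2\lambda^2)$. Define
$$F_{rl\sigma}=\mathbb E_\mu\exp(Ra_r+\sigma Rb_l+\sigma R^2c_{rl}).$$
For such an edge, some $F_{rl\sigma}$ is at least $\frac{\gamma^2}{2\lambda^2}e^{\gamma R^2-2\lambda R}$. For a non-edge, all are at most $e^{2\lambda R}$. Fix $R$ so that the first bound exceeds $e^{4\lambda}(e^{2\lambda R}+3)$.

**The statistic.** First choose a bounded $K_2$ such that $\int K_2e^{\langle h,\phi\rangle}d\nu$ is within $e^{-\lambda R}/2$ of $e^{\sigma Rh_l}$ for $\|h\|_\infty\le\lambda(1+R)$. Then choose a bounded $K_1$ such that $\int K_1e^{\langle h,\phi\rangle}d\nu$ is within $e^{-\lambda}/(2\sup|K_2|)$ of $e^{Rh_r}$ for $\|h\|_\infty\le\lambda$.

Integrate over $x_i$ with $h=a+cv$, and then over $x_j$ with $h=b+Rc^\top e_r$. Each step contributes an error of at most $1/2$, so
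$$\big|Z\,\mathbb E[K_1(x_i)K_2(x_j)]-F_{rl\sigma}\big|\le1.$$
By the choice of $R$, these $2k^2$ statistics separate the two cases. ∎

### F.2 Unbounded variables

Let $\nu\propto e^{-|x|^q}dx$, and note that $q>t$. The model and $\mu$ both have the form in (b).

**Tails.** Let $g$ be multilinear of degree at most $t-1$, with coefficient $\ell_1$ norm at most $\lambda$. By the AM–GM and Jensen inequalities,
$$|g|\le\lambda\big(1+Y^{(t-1)/q}\big),\tag{4}$$
where $Y$ is a convex combination of the variables $|x_l|^q$ that depends only on $g$.

For either measure, let $A=\max_l\mathbb E\,e^{|x_l|^q/2}$, which is finite because $q>t$. Given the other coordinates, $x_l$ has density proportional to $e^{hx-|x|^q}$, where the local field $h$ satisfies (4). Its normalizing constant is smallest at $h=0$. By Young's inequality and $t-1<q-1$,
$$\mathbb E\big[e^{|x_l|^q/2}\mid x_{-l}\big]\le C\exp\big(C|h|^{q/(q-1)}\big)\le C'e^{Y/4}.$$
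By convexity, $\mathbb E\,e^{Y/4}\le A^{1/2}$. So $A\le C'A^{1/2}$, and $A$ is bounded by a constant.

Applying (4) and Young's inequality again gives, for all $r\ge0$,
$$\mathbb E\,e^{r|g|}\le\exp\big(C(1+r^\beta)\big),\qquad\beta=\frac{q}{q-t+1}<2.\tag{5}$$
This applies to $a$, $b$ and $c$.

As before, $Z\ge1$. Under the full model, $1/Z=\mathbb E\,e^{-(x_ia+x_jb+x_ix_jc)}$. Jensen's inequality and the bound on $A$ then give $Z\le C$.

**Growth.** For a non-edge, (5) and the Cauchy–Schwarz inequality give $f(R,\pm R)\le\exp(C(1+R^\beta))$.

For an edge of strength at least $\alpha$, let $B$ be the set of other nodes adjacent to $i$ or $j$, so $|B|\le2d$. With $\mu$-probability at least $1/2$, the at most $2d^2$ nodes outside $B$ that are adjacent to $B$ are bounded by a constant. Given such values, the density of $(x_l)_{l\in B}$ on $[-1,1]^B$ is bounded below, because $q>t$.

Using the box from Lemma A.1, we obtain a sign $\sigma$ and an event of constant probability on which $\sigma c\ge\alpha/2$ and $|a|,|b|\le\lambda$. Thus
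$$f(R,\sigma R)\ge C^{-1}e^{\alpha R^2/2-2\lambda R}.$$
Since $\beta<2$, a large constant $R$ separates the two cases, even after an additive error of $1$ and division by $Z$.

**The statistic.** By (5) and Hölder's inequality, the quantity $M$ in Lemma B.1 is bounded by a constant. Choose $D$ so that $2^D$ exceeds this constant. Let $\tilde K=K\cdot dU/d\nu$, which is bounded and vanishes outside $[-1,1]$. Lemma B.1 gives
$$\big|Z\,\mathbb E[\tilde K(x_i)\tilde K(\sigma x_j)]-f(R,\sigma R)\big|\le1.\qquad∎$$

### F.3 Unknown node potentials

The density of $(x_i,x_j)$ is proportional to $f(y,s)e^{u_i(y)+u_j(s)}$, with $f$ as in (1). Lemma A.1 still holds after replacing $2\lambda$ by $4\lambda$ in $\ell$. The node potentials cancel in the cross-ratio
$$\chi(y,s)=\frac{f(y,s)f(0,0)}{f(y,0)f(0,s)},$$
which depends only on the law of $(a,b,c)\in[-\lambda,\lambda]^3$.

**Separation.** Let $\mathcal C_0$ be the set of cross-ratios arising from laws with $c=0$. Let $\mathcal C_1$ be the set arising from laws with $\mu(\sigma c\ge\alpha/2)\ge e^{-\ell}$ for some sign $\sigma$. Both families of laws are weakly compact, and the map to $\chi\in C([-1,1]^2)$ is continuous. So $\mathcal C_0$ and $\mathcal C_1$ are compact.

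They are also disjoint. Every cross-ratio is real-analytic on $\mathbb R^2$, so it is determined by its values on the square. On $\mathcal C_0$ we have $\chi(R,\pm R)\le e^{4\lambda R}$. On $\mathcal C_1$ we have $\chi(R,\sigma R)\ge e^{-\ell+\alpha R^2/2-4\lambda R}$. Hence the two sets are at a positive uniform distance $\Delta$.

**The test.** Partition $[-1,1]$ into an odd number $N$ of equal intervals, and let $I_0$ be the middle one. Let $P_{IJ}=\mathbb P(x_i\in I,\,x_j\in J)$, which is at least $e^{-8\lambda}/N^2$. On the square, $\log f$ is $\lambda$-Lipschitz in each variable. Therefore
$$\frac{P_{IJ}P_{I_0I_0}}{P_{II_0}P_{I_0J}}=\chi(y,s)\,e^{O(\lambda/N)}\qquad\text{for }y\in I,\ s\in J.$$
For a large constant $N$, the empirical cell frequencies from $O(\log(p/\delta))$ samples thus estimate $\chi$ uniformly within $\Delta/4$. This holds for all pairs simultaneously, with probability at least $1-\delta$.

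Fix a finite $\Delta/4$-net inside $\mathcal C_0$. The estimate is within $\Delta/2$ of the net for a non-edge. It is at distance at least $3\Delta/4$ from the net for an edge of strength at least $\alpha$. This comparison takes constant time per pair. ∎
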